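# Unbiased Gradient-Following Algorithms for Smooth Chaotic Networks of Gaussian Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of Gaussian hidden units with noise level $\sigma\le 1$ can follow the gradient of expected reinforcement in two classical ways. REINFORCE gives the $N$ unit activations of an episode eligibilities of total second moment $N/\sigma^2$. Backpropagation through the random number generators can give a second moment exponential in the episode length $T$. This article presents a third eligibility, exactly unbiased in any environment, for networks whose one-step maps have three bounded derivatives and whose output log-likelihood has bounded Hessian. Its total second moment is at most a constant times $E\operatorname{tr}(\sigma I+LL^{\mathrm T})^{-2}$, where $L$ is the matrix of the linearized network equations. The constant does not depend on $T$, and no stability, hyperbolicity or mixing is assumed. For a weight shared across time in a network of fixed width, a bound on any fractional moment of the state's sensitivity gives a second moment linear in $T$ with a smaller power of $1/\sigma$ than that of REINFORCE. When the singular values of $L$ are bounded below, as in uniformly hyperbolic chaos with a random initial state, the bounds do not depend on $\sigma$ at all. We give networks on which no unbiased eligibility improves the trace bound by more than a constant factor, and one on which no causal blend of REINFORCE and backpropagation comes close to the new rule.

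**Keywords.** Reinforcement learning, recurrent networks, exploding gradients, shadowing, mathematical analysis

## 1. Introduction

Williams (1992) described two ways to train a Gaussian hidden unit from reinforcement. The unit may correlate its own noise with the reinforcement, as in REINFORCE. Alternatively, derivatives may be backpropagated through its random number generator, with REINFORCE confined to the output units. Both methods follow the gradient on average, and he raised the general question of how different gradient estimates should be integrated.

The question is most pressing for recurrent networks, where both methods can fail together. The variance of REINFORCE diverges as the units become deterministic (see, e.g., Han & Yang, 2026). The variance of backpropagation can grow exponentially with the length of the episode when small disturbances are amplified (Pascanu, Mikolov, & Bengio, 2013; Metz et al., 2021). A nearly deterministic chaotic network suffers from both problems.

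Two kinds of remedy have been developed. One blends the two estimates (Parmas et al., 2018; Suh et al., 2022; Ni, 2025). This needs no assumption on the dynamics, but it generally retains the factor $1/\sigma^2$. The other computes the linear response formula of Ruelle (1997) for long-run averages (Ni, 2020; Chandramoorthy & Wang, 2022). This needs no noise, but its guarantees require uniform hyperbolicity, which a trained network cannot be expected to have. Ni (2024) proposed combining these approaches.

Here we give one formula that combines them, and we bound its variance with no assumption about stability. The effect of a weight change is absorbed, as far as possible, by a small deformation of the entire hidden trajectory, including its past. REINFORCE is applied only to what cannot be absorbed. The main result is that, up to a constant, the REINFORCE cost $\operatorname{tr}(\sigma I)^{-2}$ can be replaced by $E\operatorname{tr}(\sigma I+LL^{\mathrm T})^{-2}$. The factor $1/\sigma^2$ is thus paid only for nearly singular directions of the linearized equations, and exponential growth alone need not produce any.

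The resulting algorithms keep the form of episodic REINFORCE. They use one episode per update and no model of the environment. They do require more computation than either classical method.

## 2. Recurrent networks of Gaussian units

An episode has $T$ steps. The initial hidden state $y(0)$ consists of $n$ independent standard normal variables. We allow $n=0$, which represents a fixed initial state. Thereafter

$$y(t)=\mu(t)+\sigma\xi(t),\qquad t=1,\dots,T, \tag{1}$$

where $0<\sigma\le1$ and the $\xi(t)$ are fresh standard normal vectors. The mean $\mu(t)$ is a function of $y(t-1)$ and of the external inputs and outputs so far. This function and its dimension may vary with $t$, so layered feedforward networks are included. Let $N\ge T$ be the total dimension of $y(1),\dots,y(T)$, and let $M=n+N$. Stacking the steps gives $y\in\mathbb R^M$ and $\mu,\xi\in\mathbb R^N$.

At each step, output units may draw actions from distributions depending on $y(t)$. The environment sees only these actions. It chooses later inputs in any way, and finally delivers a bounded reinforcement $r$. Let $z$ be the record of all inputs, actions and reinforcement. Let $\ell(y,z)$ be the log-density of $y(0)$ plus the log-probabilities, or log-densities, of all the actions.

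The symbols $D$ and $\nabla$ denote differentiation in $y$ with $z$ held fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The norm of an array is the largest spectral norm obtained by dividing its indices into two nonempty groups. Throughout, we assume the following for some $B\ge1$.

**(A1)** Each $\mu(t)$ is $C^3$ in $y(t-1)$, and its derivative arrays of orders one, two and three have norm at most $B$.

**(A2)** The output mass or density functions are positive and bounded, $\ell$ is $C^2$ in $y$, $\|\nabla^2\ell\|\le B$, and $E|\nabla\ell|^2<\infty$.

**(A3)** A *weight* is a parameter $\theta$ entering only $\mu$. Near its current value, $g=\partial\mu/\partial\theta$ satisfies $|g(t)|\le B$ and is $C^2$ in $y$, with derivative arrays of norm at most $B$.

For example, let

$$\mu(t)=Ay(t-1)+Wf(y(t-1))+u(t), \tag{2}$$

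where $u(t)$ is the bias plus the external drive. Suppose $f$ acts on each coordinate and is bounded by 1 together with its first three derivatives. Then (A1) holds with $B=\max(1,\|A\|+\|W\|)$, whatever the width, and every entry of $W$ satisfies (A3). A fixed number of Bernoulli-logistic output units reading $f(y(t))$ satisfies (A2). None of these assumptions restricts products of Jacobians beyond the trivial bound $B^T$.

Put $J_t=\partial\mu(t)/\partial y(t-1)$. The *linearized network equations* are given by the $N\times M$ matrix $L$ defined by

$$(Lv)(t)=v(t)-J_tv(t-1),\qquad t=1,\dots,T. \tag{3}$$

The last $N$ columns of $L$ form a unit triangular matrix, so $\det(LL^{\mathrm T})\ge1$. The ordinary sensitivity $\partial y/\partial\theta$, taken with $y(0)$, $\xi$ and $z$ fixed, is the solution of $Lv=g$ with $v(0)=0$. When $n>0$ there are other solutions, and they may be exponentially smaller.

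## 3. Valid eligibilities

The characteristic eligibility of a weight is $s_\theta=g^{\mathrm T}\xi/\sigma$. For a baseline $b$ fixed before the episode, Williams's (1992) Theorem 2 states that

$$E\{(r-b)s_\theta\}=\partial E\{r\}/\partial\theta .$$

Call a square-integrable random variable $e'$ a *valid eligibility* for $\theta$ if

$$E\{e'\mid z\}=E\{s_\theta\mid z\}. \tag{4}$$

This is exactly the condition that $e'$ can replace $s_\theta$ whatever bounded function of $z$ is used as the reinforcement. The rule $\Delta\theta=\alpha(r-b)e'$ then has mean $\alpha\,\partial E\{r\}/\partial\theta$. Its variance is at most $\alpha^2\sup(r-b)^2\,E\{e'^2\}$, so we compare eligibilities by their second moments.

An important special case is a bias belonging to one unit at one step, for which $g$ is a coordinate vector. We call the eligibilities of these $N$ biases the *unit eligibilities*. They play the part of the error signals in backpropagation. For REINFORCE they form the vector $\xi/\sigma$, whose total second moment is $N/\sigma^2$. For a general weight, $E\{s_\theta^2\}=E|g|^2/\sigma^2$.

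## 4. Shadow eligibilities

Fix $\lambda\ge0$ and define

$$Q=(\lambda I+LL^{\mathrm T})^{-1},\quad V=L^{\mathrm T}Q,\quad \Pi=I-VL,\quad h=\tfrac12\ln\det(\lambda I+LL^{\mathrm T}).$$

For $\lambda>0$, the vector $Vg$ minimizes $|g-Lv|^2+\lambda|v|^2$. For $\lambda=0$ it is the shortest solution of $Lv=g$.

For an $M\times M$ matrix $Z$, let $\mu''[Z]$ be the vector with components $\operatorname{tr}(Z\nabla^2\mu_i)$. Put $G=Dg$. The *shadow eligibilities* of the units and of a weight are

$$\mathbf e=Q\left(\frac{\lambda}{\sigma}\,\xi+L\nabla(\ell-h)-\mu''[\Pi]\right),\qquad e_\theta=g^{\mathrm T}\mathbf e+\operatorname{tr}(VG). \tag{5}$$

Every quantity here is determined by the network and the episode just observed.

**Theorem 1.** For every $\lambda\ge0$, the shadow eligibilities are valid. Hence $\Delta\theta=\alpha(r-b)e_\theta$ has mean $\alpha\,\partial E\{r\}/\partial\theta$.

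This theorem and the upper bounds that follow are proved in Appendix A.

Both classical methods belong to the family. As $\lambda\to\infty$, $\mathbf e$ tends to $\xi/\sigma$, which is REINFORCE. If $n=0$ and $\lambda=0$, then $h$, $\Pi$ and $\operatorname{tr}(VG)$ vanish and $\mathbf e=(L^{\mathrm T})^{-1}\nabla\ell$. This is backpropagation through the random number generators. The choice of main interest here is $\lambda=\sigma$.

## 5. Variance without stability assumptions

Our main result is the following.

**Theorem 2.** For $0\le\lambda\le\sigma$,

$$E|\mathbf e|^2\le19B^3\,E\operatorname{tr}(\lambda I+LL^{\mathrm T})^{-2}.$$

At $\lambda=\sigma$, a singular value $s$ of $L$ contributes $(\sigma+s^2)^{-2}$ to the trace. This is comparable to the REINFORCE cost $\sigma^{-2}$ only when $s$ is of order $\sqrt\sigma$ or less.

It matters that the bound involves a trace. A long chaotic episode will usually contain a few nearly singular stretches, so a bound in terms of the smallest singular value would show no gain. Theorem 2 charges for each nearly singular direction once. It does so even though $Q$ depends on the whole episode and is correlated with the noise it multiplies.

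The inequality $\det(LL^{\mathrm T})\ge1$ prevents too many singular values from being small. There is therefore a gain for every network as $\sigma\to0$.

**Corollary 1.** With $\lambda=\sigma$, and with $C$ depending only on $B$,

$$E|\mathbf e|^2\le \frac{CN}{\sigma^2\ln(2/\sigma)}.$$

A weight shared across time needs a separate argument, since summing its unit eligibilities by the Cauchy–Schwarz inequality would lose a factor $T$.

**Theorem 3.** Let $\lambda=\sigma$, and let $C$ denote constants depending only on $B$ and the largest dimension of $y(1),\dots,y(T)$. For every weight,

$$E\{e_\theta^2\}\le \frac{C\sqrt{\ln(2/\sigma)}}{\sigma}\left(T+E\{g^{\mathrm T}Qg\}\right). \tag{6}$$

Suppose also that $Lv^*=g$ has a random solution with $E|v^*(t)|^\beta\le\kappa$ for all $t$, where $0<\beta\le2$ and $\kappa\ge1$. Then

$$E\{e_\theta^2\}\le C\kappa\,T\,\sigma^{-2+\beta^2/4}\sqrt{\ln(2/\sigma)}. \tag{7}$$

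The algorithm need not know $v^*$, $\beta$ or $\kappa$. One may take $v^*$ to be the ordinary sensitivity. Thus (7) covers networks whose gradients explode only occasionally, so that a small moment stays bounded although the second moment grows exponentially.

It also covers chaotic networks with folds. Consider the single unit

$$y(t)=w\sin y(t-1)+x(t)+\sigma\xi(t),\qquad w>2,$$

with independent inputs $x(t)$ uniform on $[-\pi,\pi]$, and let $\theta=w$. The $J_t$ are independent, and $E\ln|J_t|=\ln(w/2)>0$ for $t\ge2$. Disturbances therefore grow exponentially, although $J_t$ comes arbitrarily close to zero. For some $\beta\in(0,1)$ we have $E|J_2|^{-\beta}<1$ and $E|J_1|^{-\beta}<\infty$. The solution

$$v^*(s)=-\sum_{t>s}\frac{g(t)}{J_{s+1}\cdots J_t}$$

then has its $\beta$th moments bounded by a geometric series, uniformly in $T$ and $\sigma$.

## 6. Uniformly hyperbolic networks

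Say that a network has *gap* $\gamma>0$ if $LL^{\mathrm T}\succeq\gamma^2I$ for all $y$ and $z$. This is a finite-episode form of uniform hyperbolicity, and it allows expansion as well as contraction.

For example, in (2) let $A$ be symmetric, with every eigenvalue $a$ satisfying $\bigl||a|-1\bigr|\ge2\gamma$, and let $\|W\|\le\gamma$. The gap follows by diagonalizing $A$ and using

$$|(0,x)-a(x,0)|\ge\bigl||a|-1\bigr|\,|x|. \tag{8}$$

With $f=\sin$ and $A$ an integer matrix, this class includes input-driven chaotic maps of the torus.

**Theorem 4.** Suppose the network has gap $\gamma$, and let $\lambda=0$.

(a) In every episode,

$$|\mathbf e|\le\gamma^{-1}|\nabla\ell|+B\gamma^{-2}\left(\sqrt{2h}+\sqrt n\right).$$

(b) Every weight satisfies $E\{e_\theta^2\}\le CN$, where $C$ depends only on $B$ and $\gamma$.

Neither bound involves $\sigma$, and part (a) does not involve $N$. To interpret (a), note that at $\lambda=0$,

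$$h=\tfrac12\ln\det\Bigl(I+\sum_{t=1}^T\Phi_t^{\mathrm T}\Phi_t\Bigr),\qquad \Phi_t=J_t\cdots J_1 .$$

This is the logarithm of the factor by which the network expands volumes of initial states, a finite-time entropy.¹ Also, $E|\nabla\ell|^2$ is $n$ plus the traces of the Fisher information matrices of the individual actions. So the second moment is bounded in terms of the initial dimension, the actions, and the *logarithm* of the expansion. Backpropagation multiplies its error signals by the expansion itself.

## 7. Limits on other eligibilities

The results of this section are proved in Appendix B. Here $c$ and $C$ are positive absolute constants.

### 7.1. Arbitrary valid eligibilities

The first result applies to all valid eligibilities, including those that use unlimited computation.

**Theorem 5.** Let $0<\sigma\le1$.

(a) For each $d\in\{0,1,2,3\}$ there is a network with $B=2$ for which

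$$E\operatorname{tr}(\sigma I+LL^{\mathrm T})^{-2}\le C\sigma^{-2+d/2},$$

while every valid vector of unit eligibilities has $E|\mathbf e'|^2\ge c\,\sigma^{-2+d/2}$.

(b) For every $N\ge1+\lceil\log_2(1/\sigma)\rceil$ there is a network with $B=2$ for which every valid vector of unit eligibilities has

$$E|\mathbf e'|^2\ge \frac{cN}{\sigma^2\ln(2/\sigma)}.$$

Thus Theorem 2 is sharp at four different powers of $\sigma$. For fixed $B\ge2$, Corollary 1 gives the optimal worst-case order.

### 7.2. Causal blends

A *causal blend* is an eligibility of the form

$$(g-Lv)^{\mathrm T}\xi/\sigma+v^{\mathrm T}\nabla\ell, \tag{9}$$

where each $v(t)$ is square-integrable and is determined before $y(t)$ is drawn. REINFORCE has $v=0$, and backpropagation has $v=\partial y/\partial\theta$. The class also contains their mixtures with preassigned coefficients, and all rules that damp the sensitivity according to the past and compensate with a REINFORCE term.

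**Theorem 6.** There is a recurrent network with one hidden unit, $B=2$ and gap 1, and a weight in it, for which every causal blend has second moment at least

$$c\sum_{t=0}^{T-1}\min(4^t,\sigma^{-2}).$$

The shadow eligibility with $\lambda=0$ has second moment at most $CT$.

On this network a causal blend must pay either exponential growth in $T$ or the factor $1/\sigma^2$. The shadow eligibility avoids both.

## 8. Computation and other issues

### 8.1. Cost

The matrix $LL^{\mathrm T}$ is block tridiagonal, and the trace terms in (5) use only the tridiagonal blocks of $Q$. For a network (2) of width $n$, block elimination therefore evaluates (5) in $O(Tn^3)$ operations.

The traces can also be avoided. Draw a vector $\zeta$ of $M$ independent random signs. Replace $\Pi$ by $\Pi\zeta\zeta^{\mathrm T}$ in $\mu''[\Pi]$. Replace $V$ by $\zeta\zeta^{\mathrm T}V$ in $\operatorname{tr}(VG)$ and in $\partial_jh=\operatorname{tr}(V\partial_jL)$.

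**Proposition 1.** The resulting eligibilities are valid. Theorem 2 holds for them with 27 in place of 19, and Theorems 3 and 4(b) hold with other constants.

This version needs just two linear solves for all the weights together. The first gives $V^{\mathrm T}\zeta=QL\zeta$, and hence $\Pi\zeta$. The second applies $Q$ in (5).

### 8.2. Relation to other methods

The mechanism behind Theorem 1 is known. Subtracting a divergence is the control-variate method of Assaraf and Caffarel (1999). Parmas and Sugiyama (2021) used the same identity to describe combinations of likelihood-ratio and pathwise gradients. The contribution here is the particular field on trajectories, together with variance bounds that are uniform in the episode length.

At $\lambda=0$ this field is the least-squares shadowing direction of Wang, Hu, and Blonigan (2014), which explains the name. Shadowing alone omits the divergence and can be biased (Chandramoorthy & Wang, 2021). The hyperbolic algorithms cited in the introduction supply the missing part for long-run averages. Theorem 4 is a counterpart for finite episodes with an unknown environment, while Theorems 2 and 3 need no hyperbolicity.

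Regularized perturbations that anticipate the noise were used by Hairer and Mattingly (2006) to prove gradient bounds. Chung (2021) reduces the variance of REINFORCE by revising hidden activities in hindsight, at the price of bias. The mixtures of Parmas et al. (2018), Suh et al. (2022) and Oden (2026) become causal blends in the present setting once their coefficients are fixed. So does the damping rule of Ni (2025).

### 8.3. Limitations

Shadow eligibilities are neither local nor on-line. They require second derivatives of the network, and they do not apply to rectifier or Bernoulli hidden units. The constants are conservative, so the proved advantage over REINFORCE concerns small $\sigma$. On a stable network, ordinary backpropagation may be better than the choice $\lambda=\sigma$. The results concern single updates: we report no simulations and prove nothing about the limiting behavior of the weights.

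## 9. Conclusion

For smooth Gaussian networks, REINFORCE and backpropagation through random number generators belong to one family of unbiased rules. An intermediate member has its variance controlled by the small singular values of the linearized network equations. Exponential sensitivity is therefore not in itself an obstacle to gradient-following. In uniformly hyperbolic networks it costs only its logarithm, and in general the full REINFORCE price need be paid only for disturbances that no nearby trajectory can absorb.

## Note

1. Write $L=[L_0\;L_1]$ with $L_1$ square, and put $S=-L_1^{-1}L_0$. The blocks of $S$ are the $\Phi_t$, and $LL^{\mathrm T}=L_1(I+SS^{\mathrm T})L_1^{\mathrm T}$. The formula follows because $\det L_1=1$.

## Appendix A

### A.1. Validity and second-moment identities

For $v\in\mathbb R^M$ and $m\in\mathbb R^N$, define

$$H_j=-\partial_jL,\qquad H_v=\sum_jv_jH_j,\qquad K_m=\sum_im_i\nabla^2\mu_i .$$

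Symmetry of second derivatives gives $H_vw=H_wv$, $H_w^{\mathrm T}m=K_mw$ and $H_vv=\mu''[vv^{\mathrm T}]$.

The derivative arrays of $\mu$ are block diagonal over the steps. Hence (A1) gives $\|L\|\le2B$ and

$$\|H_v\|_F\le B|v|,\quad \|K_m\|_F\le B|m|,\quad |\mu''[Z]|\le B\|Z\|_F,\quad \|D\mu''[Z]\|_F\le B\|Z\|_F, \tag{10}$$

where $Z$ is held fixed in the last derivative.

Put $q=\|Q\|_F$. We have $I-LV=\lambda Q$ and $V^{\mathrm T}V=Q-\lambda Q^2$, and

$$\|\Pi\|\le1,\quad \|V\|^2\le\|Q\|,\quad \|V\|_F\le2Bq,\quad \|VV^{\mathrm T}\|_F=\|V^{\mathrm T}V\|_F\le q. \tag{11}$$

Since $\det(LL^{\mathrm T})\ge1$ and $\|L\|\le2B$, the matrix $Q$ is bounded for a given network, even at $\lambda=0$. So are $V$ and its first two derivatives. All expectations below are consequently finite.

Regard $\xi=(y(t)-\mu(t))_{t\ge1}/\sigma$ as a function of $(y,z)$, so that $D\xi=L/\sigma$. The environment's factors in the joint law do not involve $y$. The conditional density of $y$ given $z$ is therefore

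$$p(y\mid z)\propto\exp\left(\ell-|\xi|^2/2\right).$$

For a vector field $v(y,z)$, put

$$\delta v=-\operatorname{div}v-v^{\mathrm T}\nabla\ln p=-\operatorname{div}v-v^{\mathrm T}\nabla\ell+(Lv)^{\mathrm T}\xi/\sigma .$$

**Fact 1.** Suppose $\chi$ and $v$ are $C^1$ in $y$, and that they and their derivatives grow at most polynomially. Then

$$E\{\chi\,\delta v\mid z\}=E\{v^{\mathrm T}\nabla\chi\mid z\}.$$

*Proof.* For fixed $z$, (A1) bounds $|y|$ by a constant times $1+|y(0)|+|\xi|$. By (A2), $p$ then has Gaussian tails and $\nabla\ln p$ grows at most linearly. Integration by parts leaves no boundary term. ∎

From now on, $m=Qg$ and $v=Vg=L^{\mathrm T}m$. Thus $g-Lv=\lambda m$ and $|v|\le2B|m|$.

**Fact 2.** $Dv=X+Y$, where $X=-\Pi K_m$ and $Y=V(H_v+G)$.

*Proof.* Differentiating $V=L^{\mathrm T}Q$ gives $\partial V=\Pi(\partial L)^{\mathrm T}Q-V(\partial L)V$. In the direction $w$ we have $\partial L=-H_w$. Hence

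$$(Dv)w=-\Pi H_w^{\mathrm T}m+VH_wv+VGw=(X+Y)w.\qquad ∎$$

**Proof of Theorem 1.** Since $\partial_jh=-\operatorname{tr}(VH_j)$, Fact 2 gives

$$\operatorname{div}v=-m^{\mathrm T}\mu''[\Pi]-v^{\mathrm T}\nabla h+\operatorname{tr}(VG).$$

It follows that

$$s_\theta-\delta v=\lambda m^{\mathrm T}\xi/\sigma+v^{\mathrm T}\nabla\ell+\operatorname{div}v=e_\theta. \tag{12}$$

Fact 1 with $\chi=1$ gives $E\{\delta v\mid z\}=0$, which is (4). The unit eligibilities are the cases in which $g$ is a coordinate vector. ∎

**Lemma 1.** Let $k=H_vv+2Gv$, and let $\Omega$ be the Jacobian of this expression with $v$ held fixed. Then

$$E\{e_\theta^2\}=E\left\{\frac{\lambda^2}{\sigma^2}|m|^2-v^{\mathrm T}(\nabla^2\ell)v+\operatorname{tr}\bigl((Dv)^2\bigr)-\frac{k^{\mathrm T}\xi}{\sigma}\right\}, \tag{13}$$

and also

$$E\{e_\theta^2\}=E\left\{\frac{\lambda^2}{\sigma^2}|m|^2-v^{\mathrm T}(\nabla^2\ell)v+\operatorname{tr}(X^2)-\operatorname{tr}(Y^2)-\operatorname{tr}(V\Omega)-k^{\mathrm T}\mathbf e\right\}. \tag{14}$$

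*Proof.* We expand the square of $s_\theta-\delta v$. Since $g(t)$ is determined before $\xi(t)$ is drawn, $E\{s_\theta^2\}=E|g|^2/\sigma^2$. By Fact 1,

$$E\{s_\theta\,\delta v\}=E\left\{g^{\mathrm T}Lv/\sigma^2+(Gv)^{\mathrm T}\xi/\sigma\right\}.$$

For the remaining term we use the standard Bochner calculation (see Bakry & Émery, 1985). We have $\partial_j\delta v=\delta(\partial_jv)+(\mathcal Hv)_j$, where

$$\mathcal H=-\nabla^2\ln p=L^{\mathrm T}L/\sigma^2-K_\xi/\sigma-\nabla^2\ell .$$

Two applications of Fact 1 give

$$E\{(\delta v)^2\}=E\{v^{\mathrm T}\nabla\delta v\}=E\left\{v^{\mathrm T}\mathcal Hv+\operatorname{tr}\bigl((Dv)^2\bigr)\right\}.$$

Combining the three terms, and using $v^{\mathrm T}K_\xi v=(H_vv)^{\mathrm T}\xi$, proves (13).

The last term of (13) still contains $1/\sigma$. We remove it by using the shadow eligibilities a second time. If $V_i$ is the $i$th column of $V$, then (12) says $\xi_i/\sigma=\mathbf e_i+\delta V_i$. Fact 1 with $\chi=k_i$ yields

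$$E\{k^{\mathrm T}\xi\}/\sigma=E\{k^{\mathrm T}\mathbf e+\operatorname{tr}(V\,Dk)\}.$$

Now $Dk=\Omega+2(H_v+G)Dv$, so

$$\operatorname{tr}(V\,Dk)=\operatorname{tr}(V\Omega)+2\operatorname{tr}\bigl(Y(X+Y)\bigr).$$

Substituting this and $Dv=X+Y$ into (13) gives (14). ∎

### A.2. Results for unit eligibilities

**Fact 3.** $\sum_j\|VH_jV\|_F^2\le B^2q^2$.

*Proof.* The $j$th term is the Frobenius inner product of $V^{\mathrm T}VH_j$ with $H_jVV^{\mathrm T}$. For any vectors $a$ and $w$, (10) gives

$$\sum_j|a^{\mathrm T}H_j|^2=\|K_a\|_F^2\le B^2|a|^2,\qquad \sum_j|H_jw|^2=\|H_w\|_F^2\le B^2|w|^2 .$$

Apply these to the rows of $V^{\mathrm T}V$ and the columns of $VV^{\mathrm T}$. By (11), both $\sum_j\|V^{\mathrm T}VH_j\|_F^2$ and $\sum_j\|H_jVV^{\mathrm T}\|_F^2$ are at most $B^2q^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 2.** Sum (14) over the $N$ coordinate vectors $g$. For these, $G=0$, $\sum|m|^2=q^2$ and $\sum vv^{\mathrm T}=VV^{\mathrm T}$. We use (10), (11) and the inequality $|\operatorname{tr}(X^2)|\le\|X\|_F^2$.

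The first term sums to at most $q^2$, because $\lambda\le\sigma$. The second sums to at most $B\|V\|_F^2\le4B^3q^2$, and the third to at most $B^2q^2$. For the fourth, Fact 3 gives

$$\sum\|Y\|_F^2=\sum_j\|VH_jV\|_F^2\le B^2q^2 .$$

For the fifth, $\sum\Omega$ is $D\mu''[Z]$ at $Z=VV^{\mathrm T}$, so its contribution is at most $2Bq\cdot Bq$. Finally, $\sum k=\mu''[VV^{\mathrm T}]$ has norm at most $Bq$. Therefore

$$E|\mathbf e|^2\le9B^3E\{q^2\}+B\,E\{q|\mathbf e|\}\le\left(9B^3+\tfrac12B^2\right)E\{q^2\}+\tfrac12E|\mathbf e|^2 .$$

Since $E|\mathbf e|^2$ is finite and $q^2=\operatorname{tr}(Q^2)$, the theorem follows. ∎

**Proof of Corollary 1.** This is a finite-matrix form of an argument of Craig and Simon (1983). Put $\Lambda=5B^2$. The eigenvalues $x_i$ of $\sigma I+LL^{\mathrm T}$ lie in $[\sigma,\Lambda]$ and have product at least 1. Hence the numbers $a_i=\ln(\Lambda/x_i)$ lie in $[0,a]$, where $a=\ln(\Lambda/\sigma)$, and their sum is at most $N\ln\Lambda$. By convexity, $\exp(2a_i)\le1+(a_i/a)\exp(2a)$. Since also $a\le\exp(2a)$,

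$$\sum_ix_i^{-2}\le\frac N{\Lambda^2}+\frac{N\ln\Lambda}{\sigma^2a}\le\frac{N(1+\ln\Lambda)}{\sigma^2a}.$$

Now apply Theorem 2. ∎

### A.3. Results for shared weights

**Fact 4.** If $\lambda\le1$ and $\lambda I+LL^{\mathrm T}\succeq\eta I$ with $\eta>0$, then $|v(t)|\le10B^4/\eta^2$ for all $t$.

*Proof.* We use the usual decay argument for band matrices (Demko, Moss, & Smith, 1984). With $\Lambda=5B^2$, write

$$Q=\Lambda^{-1}\sum_{j\ge0}R^j,\qquad R=I-(\lambda I+LL^{\mathrm T})/\Lambda .$$

The matrix $R^j$ has norm at most $(1-\eta/\Lambda)^j$ and connects only steps at most $j$ apart. Since $|g(t)|\le B$ and $\sqrt{2j+1}\le j+1$,

$$|m(t)|\le\frac B\Lambda\sum_{j\ge0}(j+1)(1-\eta/\Lambda)^j=\frac{B\Lambda}{\eta^2}.$$

Finally, $|v(t)|\le|m(t)|+B|m(t+1)|$, with absent blocks taken to be zero. ∎

**Proof of Theorem 3.** Put $\rho=g^{\mathrm T}Qg=\sigma|m|^2+|v|^2$, and let $\bar n$ be the largest dimension of $y(1),\dots,y(T)$. The first two terms in (13) total at most $\rho/\sigma+B\rho$. Since $\|V\|^2\le1/\sigma$, Fact 2 gives

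$$\|Dv\|_F\le2B\sqrt{\rho/\sigma}+B\sqrt{N/\sigma},\qquad N\le\bar nT .$$

For the last term of (13), note that $|k(t)|\le B(2|v(t-1)|^2+1)$. Put $\Theta=\sqrt{\bar n}+\sqrt{8\ln(2/\sigma)}$. The Gaussian tail bound $\Pr\{|\xi(t)|>\sqrt{\bar n}+x\}\le\exp(-x^2/2)$ gives $E(|\xi(t)|-\Theta)_+\le\sigma^4$. Fact 4 with $\eta=\sigma$ then yields

$$E\sum_t|\xi(t)|\,|v(t-1)|^2\le\Theta\,E\{\rho\}+100B^8T .$$

Thus $E|k^{\mathrm T}\xi|\le C\Theta(E\{\rho\}+T)$, and (6) follows.

For (7) we use the variational formula

$$\sigma\rho=\min_w\left(|g-Lw|^2+\sigma|w|^2\right).$$

Put $a=\sigma^{-\beta/4}$ and $a'=a/\sqrt\sigma$. Consider the maximal runs of consecutive steps on which $|v^*(t)|>a$. Call such a run *high* if $|v^*(t)|>a'$ somewhere in it. Let $w=0$ on the high runs and $w=v^*$ elsewhere.

The residual $(g-Lw)(t)$ vanishes if neither $t-1$ nor $t$ lies in a high run. It has norm at most $B$ if both do. If exactly one does, maximality gives $|v^*|\le a$ at the other, so the norm is at most $2Ba$. This last case occurs at most twice per high run. Also, $|w(t)|\le\min(a',|v^*(t)|)$ everywhere. Hence

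$$\sigma\rho\le B^2\,\#\{t:|v^*(t)|>a\}+8B^2a^2\,\#\{t:|v^*(t)|>a'\}+\sigma(a')^{2-\beta}\sum_t|v^*(t)|^\beta .$$

Our choices give

$$a^{-\beta}=a^2(a')^{-\beta}=\sigma(a')^{2-\beta}=\sigma^{\beta^2/4}.$$

Markov's inequality now shows that $\sigma E\{\rho\}\le10B^2\kappa(T+1)\sigma^{\beta^2/4}$. Substituting in (6), and using $\beta^2/4\le1$, proves (7). ∎

### A.4. Results for networks with a gap

**Proof of Theorem 4.** (a) Index the rows of $L$ by $i=n+1,\dots,M$, so that row $i$ has a 1 in column $i$ and zeros after it. Gram–Schmidt orthogonalization gives $L=UO$, where $U$ is lower triangular with positive diagonal and $O$ has orthonormal rows. Row $i$ of $O$ also vanishes after column $i$. Consequently

$$O_{ii}=1/U_{ii},\qquad h=\sum_i\ln U_{ii},\qquad V=O^{\mathrm T}U^{-1},\qquad \|U^{-1}\|\le1/\gamma .$$

Let $P=[0\;\,I]$ be the $N\times M$ matrix that deletes the initial coordinates. Then

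$$\|O-P\|_F^2=2\sum_i(1-1/U_{ii})\le2h .$$

Each $P^{\mathrm T}U^{-1}H_j$ is strictly lower triangular and so has trace zero. Therefore

$$\partial_jh=-\operatorname{tr}\left((O-P)^{\mathrm T}U^{-1}H_j\right).$$

By (10), for every unit vector $w$,

$$|w^{\mathrm T}\nabla h|\le\gamma^{-1}\|O-P\|_F\|H_w\|_F\le B\gamma^{-1}\sqrt{2h}.$$

At $\lambda=0$, $\Pi$ is the orthogonal projection onto the $n$-dimensional kernel of $L$, so $|\mu''[\Pi]|\le B\sqrt n$. Part (a) follows from

$$\mathbf e=V^{\mathrm T}\nabla(\ell-h)-Q\mu''[\Pi].$$

(b) Let $C$ denote constants depending only on $B$ and $\gamma$. We have $\|Q\|\le\gamma^{-2}$ and $|g|^2\le B^2T$. Hence $|m|^2$, $|v|^2$, $\|V\|_F^2$, $\|X\|_F^2$ and $\|Y\|_F^2$ are all at most $CN$.

The blocks of $k$ and $\Omega$ at step $t$ have Euclidean or Frobenius norm at most $B|v(t-1)|^2+2B|v(t-1)|$. Fact 4 with $\eta=\gamma^2$ therefore gives $|k|^2+\|\Omega\|_F^2\le CT$. Theorem 2 gives $E|\mathbf e|^2\le CN$. By the Cauchy–Schwarz inequality, each term of (14) now has expectation at most $CN$ in absolute value. ∎

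### A.5. Random signs

**Proof of Proposition 1.** The substitutions replace $\operatorname{div}v$ in (12) by $\zeta^{\mathrm T}(Dv)\zeta$. Given the episode, this has mean $\operatorname{div}v$ and variance at most $2\|Dv\|_F^2$. Validity is therefore preserved.

For the unit eligibilities, the proof of Theorem 2 shows that $\sum\|Dv\|_F^2\le4B^2q^2$. The added second moment is thus at most $8B^2E\{q^2\}$. The proofs of Theorems 3 and 4(b) already bound $E\|Dv\|_F^2$ by the required amounts. ∎

## Appendix B

**Proof of Theorem 5.** (a) Take $n=d$ and $T=1+\lceil\log_2(1/\sigma)\rceil$, with one unit at each later step. Let

$$\mu(1)=\theta+S,\qquad S=\sum_{j=1}^d(1-\cos y_j(0)),\qquad \mu(t)=2y(t-1)\quad(t\ge2).$$

There is one action $a$, equal to $y(T)$ plus standard normal noise. The assumptions hold with $B=2$.

Given $y(0)$, the action is normal with mean $2^{T-1}(\theta+S)$ and variance $\tau^2=1+\sigma^2(4^T-1)/3$. Since $1\le2^{T-1}\sigma<2$, we have $1\le\tau\le3$. Let $\chi$ be the indicator of $a\le0$, let $\varphi$ be the standard normal density, and put $Z=2^{T-1}S/\tau\ge0$. The normal tail beyond $Z$ is at most $2\varphi(Z)$. At $\theta=0$, therefore,

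$$E\{\chi\}\le2E\{\varphi(Z)\},\qquad |\partial E\{\chi\}/\partial\theta|\ge\frac{E\{\varphi(Z)\}}{3\sigma}.$$

A valid eligibility $e'$ for the bias $\theta$ satisfies $E\{\chi e'\}=\partial E\{\chi\}/\partial\theta$. The Cauchy–Schwarz inequality gives

$$E\{e'^2\}\ge\frac{E\{\varphi(Z)\}}{18\sigma^2}.$$

With probability at least $c\,\sigma^{d/2}$, all the $|y_j(0)|$ are at most $\sqrt\sigma$, and then $Z\le3$. This proves the lower bound.

For the upper bound, put $\omega^2=\sum_j\sin^2y_j(0)\le3$. For $x\in\mathbb R^T$,

$$|L^{\mathrm T}x|^2=\omega^2x_1^2+\sum_{t<T}(x_t-2x_{t+1})^2+x_T^2 .$$

If $\omega^2$ is replaced by 4, the right side is at least $|x|^2$, by (8). So the actual expression is always at least $\omega^2|x|^2/4$, and it is at least $|x|^2$ on the hyperplane $x_1=0$. By the minimax principle,

$$\operatorname{tr}(\sigma I+LL^{\mathrm T})^{-2}\le T+(\sigma+\omega^2/4)^{-2}.$$

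We have $\Pr\{\omega\le s\}\le Cs^d$. Summing over dyadic ranges of $\omega/\sqrt\sigma$, and using $d<4$, bounds the expectation of the last term by $C\sigma^{-2+d/2}$. The term $T$ obeys the same bound.

(b) Place $\lfloor N/T\rfloor$ independent copies of the network for $d=0$ side by side, and add isolated units to reach $N$. Each copy contributes at least $c/\sigma^2$. ∎

**Proof of Theorem 6.** Take $n=1$ and

$$y(t)=2y(t-1)+\theta x(t)+\sigma\xi(t),$$

where the inputs $x(t)$ are fresh random signs. At each step $t\ge1$, the action is an angle $a(t)$ with density proportional to $\exp(\cos(a-y(t)))$. Modulo $2\pi$ this is a driven doubling map. It has gap 1 by (8), so Theorem 4(b) gives the upper bound.

Let $\iota=E\sin^2(a(t)-y(t))$, a positive absolute constant. For a causal blend, put $w_t=x(t)+2v(t-1)$. The terms of (9) are orthogonal martingale differences, so its second moment is at least $\sum_t\mathcal E_t$, where

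$$\mathcal E_t=E\left\{(w_t-v(t))^2/\sigma^2+\iota\,v(t)^2\right\}.$$

Causality also gives $E\{w_t^2\}=1+4E\{v(t-1)^2\}$.

Define $P_{T+1}=0$ and $P_t^{-1}=\sigma^2+(\iota+4P_{t+1})^{-1}$. Completing the square shows that, for all real $w$ and $v$,

$$(w-v)^2/\sigma^2+(\iota+4P_{t+1})v^2\ge P_tw^2 .$$

Hence

$$\mathcal E_t\ge P_t+4P_tE\{v(t-1)^2\}-4P_{t+1}E\{v(t)^2\}.$$

The sum telescopes, leaving $\sum_t\mathcal E_t\ge\sum_tP_t$. Backward induction gives $P_t^{-1}\le\frac43\sigma^2+4^{t-T}/\iota$. Thus $P_t\ge c\min(4^{T-t},\sigma^{-2})$, as required. ∎
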